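\documentclass[journal,twocolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{A Short Proof of the Derivative Bounds\\ for Symmetric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polar-like decoder starts by decoding a partial derivative of the code. Ivanov and Urbanke proved a lower bound on the derivative dimensions of a binary linear code of length $2^m$ in which the smallest of these dimensions occurs $t$ times. They deduced that if $t$ grows and the rate stays a fixed amount above the capacity of the XOR channel, then reliable decoding requires an exponentially large list. This covers Reed-Muller and extended BCH codes.

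Their proof solves an optimization problem for monomial codes, transfers the answer to other codes by Gaussian elimination, and obtains the asymptotics by a convexity argument.

In this paper, we replace these steps with one induction on the Plotkin decomposition. It gives an inequality with a free real parameter that holds for every binary linear code of length $2^m$. Integer values of the parameter give the exact bounds for fully and partially symmetric codes. The value $t/2$ shows that no partial derivative of such a code loses more than $1/(2\sqrt t)$ in rate.
\end{abstract}

\begin{IEEEkeywords}
Reed-Muller codes, Polar codes, Plotkin construction, List decoding, Permutation decoding.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{eed-Muller} (RM) and extended BCH (eBCH) codes perform very well under maximum likelihood (ML) decoding. Both families achieve capacity on the erasure channel \cite{kudekar}, and RM codes do so on every binary memoryless symmetric (BMS) channel \cite{reeves,abbe}.

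A natural way to approximate ML decoding is to split a codeword as $(u|u+v)$ and recover first $v$ and then $u$. This recursion underlies the list decoder of Dumer and Shabunov \cite{dumer}, as well as successive cancellation (SC) and SC list decoding of polar codes \cite{arikan,tal}. Permutation decoders run several copies of it in parallel \cite{dumer,geiselhart}. Co\c{s}kun and Pfister \cite{coskun} related the required list size to the conditional entropy of the bits decoded so far.

Ivanov and Urbanke found that symmetry obstructs this approach, first for monomial codes \cite{isita} and then for linear codes in general \cite{main} (see also \cite{thesis}). The word $v$ ranges over a partial derivative of the code. If many derivatives share the smallest dimension, then $v$ has almost the rate of the whole code, although it is observed through a worse channel. Their framework was later applied to the automorphisms of polar codes \cite{affine} and to ensemble decoding \cite{pillet}. The only proof of the general bound that we know of is the one in \cite{main}. It finds the best monomial code greedily, compares other codes with monomial ones through the pivots of a coefficient matrix, and computes the limit at rate $1/2$ before extending it by convexity.

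In this paper, we derive the bounds and the limits \cite[Propositions 2, 3, 6 and 7]{main} from a single inequality, Lemma~\ref{lm:key}. The idea is to drop the symmetry assumption, which is not inherited by the Plotkin components, and to bound the \emph{sum} of the derivative dimensions of an arbitrary linear code. This statement follows by induction from the rank-nullity theorem alone. The pattern of the induction, splitting the cube in two and recombining by Pascal's rule, is familiar from Sauer's lemma \cite{sauer}. A similar splitting proves the edge-isoperimetric inequality of the cube \cite{hart}. For completeness, we also prove the two auxiliary facts that turn the bounds into a statement on the list size for RM and eBCH codes. No novelty is claimed for these two arguments.

\section{Background}
We write $[m]=\{0,\dots,m-1\}$ and $y_+=\max(y,0)$. The unit vectors of $\F_2^m$ are $\mathbf e_i$, $i\in[m]$. Logarithms are binary, and $I(W)$ is the capacity of a BMS channel $W$.

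\subsection{Boolean functions and codes}
A binary word of length $n=2^m$ is identified with a function $f:\F_2^m\to\F_2$ of the variables $x_0,\dots,x_{m-1}$. An $(n,k)$ \textit{code} $\cC$ is a $k$-dimensional linear space of such functions, and $R(\cC)=k/n$ is its rate.

The code RM$(r,m)$ consists of the polynomials of degree at most $r$. For eBCH codes we identify $\F_2^m$ with the field $\F_{2^m}$ through any basis. The powers of a primitive element index a cyclic BCH code of length $n-1$, and the element $0$ indexes the overall parity bit.

\subsection{Derivatives}
The $i$-th partial derivative is the linear map
$$
(D_if)(\mathbf x)=f(\mathbf x+\mathbf e_i)+f(\mathbf x).
$$
Put $k_i(\cC)=\dim D_i\cC$. As $D_if$ does not depend on $x_i$, it is determined by $n/2$ of its values, so the \textit{derivative rate} is defined as $R_i(\cC)=2k_i(\cC)/n$.

To \textit{split} a code along $x_j$, write each codeword as $f=(u|u+v)$, where the two halves are the restrictions of $f$ to $x_j=0$ and $x_j=1$. This defines two codes of length $n/2$ in the remaining variables:
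\begin{align*}
\cC^-&=\{v : (u|u+v)\in\cC\text{ for some }u\},\\
\cC^+&=\{u : (u|u)\in\cC\}.
\end{align*}
They are copies of the image and the kernel of $D_j$ on $\cC$. Hence $\dim\cC^-=k_j(\cC)$ and
\begin{equation}
\label{eq:split}
\dim\cC=\dim\cC^-+\dim\cC^+.
\end{equation}

\subsection{List and permutation decoding}
\label{ss:dec}
Let a uniformly random codeword be sent over a BMS channel $W$. An SC list decoder splits the code recursively according to some ordering of the variables. If $x_i$ comes first, the decoder combines the log-likelihood ratios (LLRs) $\ell,\ell'$ at each pair of positions $\mathbf x,\mathbf x+\mathbf e_i$ into the value $z$ given by
$$
\tanh(z/2)=\tanh(\ell/2)\tanh(\ell'/2).
$$
Flipping a transmitted bit negates its LLR in distribution, so the law of $z$ depends only on the sum of the two bits. The vector $\mathbf z$ of these $n/2$ values is thus the LLR output of the XOR channel $W^-$ \cite{arikan}, a BMS channel, whose input $v$ is uniform on $\cC^-$.

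From $\mathbf z$ alone, the decoder forms a list of at most $L$ candidates for $v$. It can return the transmitted codeword only if $v$ is on this list. We use no other property of it. A permutation decoder runs such decoders for several distinct orderings and selects one of their outputs. We call both kinds \textit{polar-like decoders with list size $L$}.

\subsection{Decoding efficiency}
The link to the list size is the converse for list decoding \cite{sgb}, as observed in \cite[Proposition 1]{main}. We prove it by Wolfowitz's threshold argument \cite{wolfowitz}.

\begin{prop}
\label{prop:list}
Fix a BMS channel $W$ and a sequence of codes of lengths $n=2^m\to\infty$. If polar-like decoders with list sizes $L$ succeed with probability bounded away from zero, then
$$
\log L\ge\frac n2\Big(\min_{i\in[m]}R_i(\cC)-I(W^-)\Big)-o(n).
$$
\end{prop}
\begin{proof}
For a uniform input bit of $W^-$, let $Q$ be the law of $z$ and $q(b|z)$ the posterior probability of the input $b$. Fix the first variable $x_i$. Given $v$, the vector $\mathbf z$ has density $J(v,\mathbf z)=\prod_a2q(v_a|z_a)$ with respect to $Q^{n/2}$. For the transmitted $v$, the variable $\log J$ is a sum of $n/2$ independent terms. By channel symmetry, each has mean $I(W^-)$ and variance at most $2\max_{0<y\le1}y\log^2y<3$. Put $T=2^{nI(W^-)/2+n^{2/3}}$. Chebyshev's inequality gives $\Pr[J>T]\le2n^{-1/3}$. For any list $\mathcal L(\mathbf z)$ of size at most $L$, summing over its entries and integrating against $Q^{n/2}$ gives
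$$
\Pr[v\in\mathcal L(\mathbf z),\ J\le T]\le LT\,2^{-k_i(\cC)}.
$$
There are $m$ first variables and $m!$ orderings, so the success probability is at most
$$
2mn^{-1/3}+m!\,LT\,2^{-\min_ik_i(\cC)}.
$$
The first term tends to zero and $\log m!=o(n)$, which proves the claim.
\end{proof}

\noindent\textbf{Remark.} Matching ML performance therefore requires $L=2^{\Omega(n)}$ whenever the derivative rates exceed $I(W^-)$ by a fixed amount and the ML success probability is bounded away from zero. We read both conditions as implicit in \cite[Proposition 1]{main}. Some condition on the ML decoder is necessary, since for the rate-1 code SC decoding is already ML.

\section{Fully and partially symmetric codes}
\begin{defn}[\cite{main}]
A code of length $2^m$ is $t$-symmetric if the minimum of $k_0(\cC),\dots,k_{m-1}(\cC)$ is attained exactly $t$ times. It is fully symmetric if $t=m$.
\end{defn}
We denote the minimum by $\tilde k$ and number the variables so that it is attained for $i\in[t]$.

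\begin{prop}
\label{prop:bound}
Let $\cC$ be a $t$-symmetric $(2^m,k)$ code, and write $k=2^{m-t}\sum_{s=0}^{l-1}\binom ts+p$ with integers $l\ge1$ and $p$. Then
\begin{equation}
\label{eq:bound}
\tilde k\ge2^{m-t}\sum_{s=0}^{l-2}\binom{t-1}{s}+\frac{pl}{t}.
\end{equation}
\end{prop}
\noindent For $p=j\lcm(l,t)/l$ the last term equals $j\lcm(l,t)/t$. This is \cite[Proposition 6]{main}, and the case $t=m$ is \cite[Proposition 2]{main}. As in \cite{main}, a code is \textit{optimal} if equality holds in \eqref{eq:bound} for some $l$.

\begin{prop}
\label{prop:limit}
Every $t$-symmetric code satisfies
\begin{equation}
\label{eq:rate}
R_i(\cC)\ge R(\cC)-\frac1{2\sqrt t},\qquad i\in[m].
\end{equation}
An optimal one also satisfies $R_i(\cC)\le R(\cC)$ for $i\in[t]$. Hence, along a sequence of optimal codes with $t\to\infty$ and $R(\cC)\to R$, we have $R_i(\cC)\to R$ for $i\in[t]$.
\end{prop}
\noindent The last assertion gives \cite[Propositions 3 and 7]{main}. Substituting \eqref{eq:rate} into Proposition~\ref{prop:list} yields the exponential growth of the list.

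\begin{cor}
\label{cor:list}
Fix a BMS channel $W$ and a sequence of $t$-symmetric codes with $t\to\infty$ and $R(\cC)\to R>I(W^-)$. Polar-like decoders whose success probability is bounded away from zero must have
$$
L\ge2^{\,n(R-I(W^-))/2-o(n)}.
$$
\end{cor}

\subsection{An inequality for all linear codes}
Let $X_t$ be the number of ones among $t$ independent fair bits, and put $\phi_t(\lambda)=\E(\lambda-X_t)_+$. Conditioning on the last bit gives Pascal's rule
\begin{equation}
\label{eq:pascal}
\phi_t(\lambda)=\tfrac12\phi_{t-1}(\lambda-1)+\tfrac12\phi_{t-1}(\lambda).
\end{equation}

\begin{lm}
\label{lm:key}
For every $(n=2^m,k)$ code $\cC$, every $0\le t\le m$ and every real $\lambda$,
\begin{equation}
\label{eq:key}
\sum_{i\in[t]}k_i(\cC)\ge\lambda k-n\phi_t(\lambda).
\end{equation}
\end{lm}
\begin{proof}
We use induction on $t$. For $t=0$ the claim is $\lambda k\le n\lambda_+$, which holds since $0\le k\le n$.

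For $t\ge1$, split along $x_{t-1}$ and put $k^\pm=\dim\cC^\pm$. For $i\in[t-1]$ we have
$$
D_i(u|u+v)=(D_iu\,|\,D_iu+D_iv).
$$
Therefore $(D_i\cC)^-=D_i(\cC^-)$ and $(D_i\cC)^+\supseteq D_i(\cC^+)$, and \eqref{eq:split} applied to $D_i\cC$ gives
\begin{equation}
\label{eq:super}
k_i(\cC)\ge k_i(\cC^-)+k_i(\cC^+).
\end{equation}
Sum over $i\in[t-1]$ and add $k_{t-1}(\cC)=k^-$. The induction hypothesis, with $\lambda-1$ for $\cC^-$ and $\lambda$ for $\cC^+$, yields
\begin{align*}
\sum_{i\in[t]}k_i(\cC)\ge k^-&+(\lambda-1)k^--\tfrac n2\phi_{t-1}(\lambda-1)\\
&+\lambda k^+-\tfrac n2\phi_{t-1}(\lambda).
\end{align*}
By \eqref{eq:split} and \eqref{eq:pascal}, the right side is $\lambda k-n\phi_t(\lambda)$.
\end{proof}

For a $t$-symmetric code the left side of \eqref{eq:key} is $t\tilde k$, and all that is left is to choose $\lambda$.

\subsection{Proof of Proposition \ref{prop:bound}}
\label{ss:bound}
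Take $\lambda=l$. Then
\begin{align*}
t\tilde k&\ge lk-2^{m-t}\sum_{s=0}^{l-1}(l-s)\binom ts\\
&=pl+2^{m-t}\sum_{s=1}^{l-1}s\binom ts.
\end{align*}
Substitute $s\binom ts=t\binom{t-1}{s-1}$ and divide by $t$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:limit}}
Take $\lambda=t/2$, the mean of $X_t$. Then
$$
\phi_t(t/2)=\tfrac12\E|X_t-t/2|\le\tfrac12\sqrt{\Var X_t}=\tfrac14\sqrt t,
$$
so $t\tilde k\ge tk/2-n\sqrt t/4$. Dividing by $tn/2$ and using $k_i(\cC)\ge\tilde k$ gives \eqref{eq:rate}.

By Section~\ref{ss:bound}, an optimal code has $t\tilde k=lk-n\phi_t(l)$ for some $l$. Since $ny_+\ge ky$ for all real $y$, we have $n\phi_t(l)\ge k(l-t/2)$. Thus $\tilde k\le k/2$, that is, $R_i(\cC)\le R(\cC)$ for $i\in[t]$.\hfill$\square$

\subsection{Symmetry of RM and eBCH codes}
The following fact and the idea of its proof come from \cite[Section III-D]{main}.

\begin{prop}
RM and eBCH codes are fully symmetric. In particular, Corollary~\ref{cor:list} applies to them, with $t=m$, when their rates tend to $R>I(W^-)$.
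\end{prop}
\begin{proof}
Let $A$ be an invertible linear map of $\F_2^m$ with $A\mathbf e_i=\mathbf e_j$. Then $D_i(f\circ A)=(D_jf)\circ A$. If $f\mapsto f\circ A$ preserves $\cC$, it follows that $k_i(\cC)=k_j(\cC)$. For an RM code, let $A$ exchange $x_i$ and $x_j$, which preserves degrees. For an eBCH code, let $A$ be multiplication by $\mathbf e_j/\mathbf e_i$ in $\F_{2^m}$, which is a cyclic shift that fixes the parity position.
\end{proof}

If $0<I(W)<1$, then $I(W^-)<I(W)$ \cite{arikan}. At limiting rates strictly between these two values, the ML block error probability of RM codes tends to zero \cite{abbe}. By Corollary~\ref{cor:list}, that of any polar-like decoder with $L=2^{o(n)}$ tends to one.

\section{Discussion}
The induction works because the statement was generalized in two ways. First, $\lambda$ is left free. Using $\lambda-1$ for $\cC^-$ absorbs the extra term $k^-$, so we never need to know how $k$ is divided between the two components. This is why no extremal code has to be found. Second, the symmetry is dropped, since the components need not retain it.

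\begin{ex}
The code of length $16$ spanned by $x_0x_1$ and $x_2x_3$ is fully symmetric with $\tilde k=1$. After splitting along $x_3$, the code $\cC^-$ is spanned by $x_2$. Its derivative dimensions are $0,0,1$, so it is not fully symmetric.
\end{ex}

The distinction between monomial and polynomial codes disappears as well. For monomial codes \eqref{eq:super} is an equality. For other codes it can be strict, as for the code spanned by $x_0+x_1$, and this only helps. Thus \eqref{eq:super} takes the place of the Gaussian elimination step, which is written out in \cite{main} for homogeneous polynomials only. The divisibility conditions of \cite{main} are not needed for the lower bound. They matter for constructing codes that attain it, a separate contribution of that paper which we do not revisit.

A rate loss of order $1/\sqrt t$ was noted in \cite{affine}, with reference to a technique of Reeves and Pfister \cite{reeves}. Here it comes with an explicit constant from the variance of $X_t$, at every rate and without binomial asymptotics. The same computation applies to any $t$ partial derivatives of any code and shows that their average rate is at least $R(\cC)-1/(2\sqrt t)$. Hence, for $\varepsilon>0$, at most $1/(4\varepsilon^2)$ partial derivatives of a code have rate $R(\cC)-\varepsilon$ or less, regardless of its length or symmetry.

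\section{Conclusion}
We obtained the bounds of Ivanov and Urbanke for fully and partially symmetric linear codes, together with their limits, from one induction on the Plotkin decomposition. Symmetry is used only to replace a sum of $t$ dimensions by $t\tilde k$. For growing $t$ and limiting rates above $I(W^-)$, the exponential list size then follows from the standard converse.

\end{document}
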